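# Product Quadrature Grids Are Rate-Optimal on Average for Smooth Discrete Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper finds the best average-case rate at which an embedded $N$-state Markovian decision process (MDP) can approximate an MDP with $d$ continuous state variables and finitely many actions. The transition density is smooth and positive. The utility function is drawn from a Gaussian prior of high but finite smoothness, and the grid is chosen without seeing the draw. I show that every such approximation has root mean square uniform error at least of order $N^{-1/2-3/(2d)}$, and that the ordinary product Gauss–Legendre grid attains this order in every dimension. It therefore converges faster than a random grid, contrary to the ranking in Rust (1997b). For $d\ge4$ and evenly spread grids I also prove a lower bound that holds in probability, with an exponent larger by less than $2/d^2$. It implies that for $d\geq 4$ any sequence of low discrepancy grids misses the rate $(\log N)^d/N$ on almost every problem in which no single action is always optimal. All constants may depend on $d$.

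## 1. Introduction

This paper asks how well a finite-state MDP can approximate a *typical* continuous-state MDP. The state space is $S=[0,1]^d$, the action set $A$ is finite, and the value function solves

$$V(s)=\max_{a\in A}\Big[u(s,a)+\beta\int V(s')p(s'|s,a)\,ds'\Big].\tag{1.1}$$

Replacing the integral by an average over a *grid* of $N$ points gives an *embedded MDP* with value function $V_N$. Its error is $\|V-V_N\|=\sup_s|V(s)-V_N(s)|$.

Rust (1997b) compares several grids. For a fixed problem he reports errors of order $N^{-1/d}$ for uniform and product quadrature grids, $N^{-1/2}$ for random grids, and $(\log N)^d/N$ for low discrepancy grids. He concludes that quadrature grids have an inherent curse of dimensionality, and suggests that low discrepancy grids may escape it in an average-case setting.

I carry out an average-case analysis, and it gives a different ranking. Fix $\beta$ and any smooth positive $p$. Perturb any smooth utility function by a Gaussian series, which may be as small as one likes (Definition 2.2). Put

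$$\kappa=\frac12+\frac3{2d}.$$

Then

$$\big(E\|V-V_N\|^2\big)^{1/2}=\begin{cases}\Omega(N^{-\kappa})&\text{for every grid chosen independently of }u,\\ \Theta(N^{-\kappa})&\text{for product Gauss–Legendre grids},\\ O(N^{-\kappa}(\log N)^{d\kappa})&\text{for low discrepancy grids, if }d\ge3,\\ \Theta(N^{-1/2})&\text{for random grids.}\end{cases}\tag{1.2}$$

The first line allows arbitrary transition probabilities on the grid, tailored to $p$ and $\beta$. The second concerns the method of Tauchen and Hussey (1991) in the form Rust uses, with no randomization. With $n$ nodes per axis its error is of order $n^{-(d+3)/2}$, although $V$ has kinks along the decision boundaries.

A mean square lower bound could be caused by rare problems, whereas Rust's rates refer to one fixed problem. I therefore prove a second lower bound. Let $d\ge4$, and consider any sequence of evenly spread grids (Definition 5.1), a class that includes uniform, quadrature and all low discrepancy grids. Unless one action is optimal everywhere, the error exceeds $N^{-\vartheta}$ with probability tending to one whenever

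$$\vartheta>\kappa+\frac{6}{d(3d+2)}.\tag{1.3}$$

The right side is $55/56$ for $d=4$ and decreases to $1/2$. Thus the conclusion of Rust's Theorem 2.1, that the error is of the order of the discrepancy, fails for almost every such problem on low discrepancy grids. The constant in that theorem is a Hardy–Krause variation. Owen (2005) showed that a kink can make this variation infinite, but that observation alone does not rule out the rate.

Earlier work on the dynamic problem includes the worst-case bounds of Chow and Tsitsiklis (1989), the analysis of random grids by Rust (1997a), Kristensen *et al.* (2021) and Bray (2022), and the second-order bounds of Santos and Vigo-Aguiar (1998). The bounds for product grids that I know in this literature have exponents proportional to $1/d$.

For a single integral with a flat kink, the exponent $\kappa$ is familiar from the approximation of zonoids (Bourgain and Lindenstrauss, 1988; Bourgain, Lindenstrauss and Milman, 1989) and from neural networks (Bach, 2017). The cancellation of lattice errors along a randomly placed boundary goes back to Kendall (1948). Brandolini *et al.* (2014) proved that positive rules of high algebraic degree are optimal for Sobolev classes, and section 3.2 uses that principle. Section 4 uses the Fourier method of discrepancy theory (Beck and Chen, 1987).

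Two further difficulties arise here. First, the decision boundaries are curved and endogenous, so they depend on the random utility through a nonsmooth fixed point. Second, mean square arguments do not bound typical errors from below. For half-planes, Beck and Chen (1993) showed that the typical error can be smaller than the root mean square error by a power of $N$. I know of no earlier bound like (1.3), even for a single integral.

Section 2 defines the model and deals with the first difficulty. Section 3 proves the upper bounds, and section 4 proves the lower bound for all grids. Section 5 deals with the second difficulty. Section 6 explains why separable test problems suggest a different ranking.

## 2. Background on Embedded MDPs and Gaussian Priors

I write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when both $X\lesssim Y$ and $Y\lesssim X$. Constants may depend on $d,A,p,\beta$, the prior and other fixed parameters, but not on $N$.

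### 2.1 Discrete Decision Processes and Their Discretizations

**Definition 2.1:** *A smooth discrete decision process has state space $S=[0,1]^d$, a finite set $A$ of at least two actions, a discount factor $\beta\in(0,1)$, a continuous utility $u$, and transition densities $p(s'|s,a)$ that are strictly positive and $C^\infty$ on $S\times S$.*

An embedded MDP is specified by probabilities $p_N(\cdot|s,a)$ on points $s_1,\dots,s_N$ of $S$. Its value function $V_N$ is the fixed point of

$$\Gamma_N(W)(s)=\max_a\Big[u(s,a)+\beta\sum_iW(s_i)p_N(s_i|s,a)\Big].\tag{2.1}$$

A *weighted grid* is a probability measure $\mu=\sum_iw_i\delta_{s_i}$. Except in section 4, I use Rust's normalization

$$p_N(s_i|s,a)=\frac{w_i\,p(s_i|s,a)}{\sum_jw_j\,p(s_j|s,a)}.\tag{2.2}$$

Let $Q_a(s)$ be the bracket in (1.1), so that $V=\max_aQ_a$. Define the integration errors

$$e_a(s)=\sum_iV(s_i)p_N(s_i|s,a)-\int V(s')p(s'|s,a)\,ds'.$$

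Then $\Gamma_N(V)=\max_a[Q_a+\beta e_a]$. Since $\Gamma_N$ is a contraction of modulus $\beta$,

$$\frac{\|\Gamma_N(V)-V\|}{1+\beta}\le\|V-V_N\|\le\frac{\|\Gamma_N(V)-V\|}{1-\beta}.\tag{2.3}$$

### 2.2 Priors on the Utility Function

For $k\in\{0,1,\dots\}^d$ let $T_k(s)=\prod_i\cos(k_i\arccos(2s_i-1))$ be the product Chebyshev polynomial. We have $\|T_k\|=1$, and Markov's inequality for polynomials gives $\|T_k\|_{C^l}\lesssim(1+|k|)^{2l}$.

**Definition 2.2:** *Fix an integer $r\ge3d+5$. A Gaussian prior is the law of*

$$u(s,a)=\bar u(s,a)+\sum_k\sigma_{k,a}\,x_{k,a}\,T_k(s),\tag{2.4}$$

*where $\bar u$ is $C^\infty$, the $x_{k,a}$ are independent standard normal variables, and $\sigma_{k,a}\asymp(1+|k|)^{-r}$.*

The series converges absolutely in $C^{d+2}$, and its norm in that space has moments of all orders. For each action, the terms of degree at most one form an affine function with a nondegenerate Gaussian law, independent of all other terms. I call it the *affine part*.

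Chebyshev coefficients are Fourier coefficients after the substitution $2s_i-1=\cos\phi_i$. This has two consequences. First,

$$p(s'|s,a)=\sum_kT_k(s)\,p_{k,a}(s'),\tag{2.5}$$

where every $C^l$ norm of $p_{k,a}$ decays faster than any power of $|k|$. Second, the coefficients $f_k$ of a function $f\in C^r$ satisfy $\sum_k(f_k/\sigma_{k,a})^2\lesssim\|f\|_{C^r}^2$. Hence adding $f$ to one component of (2.4) changes its law by $O(\|f\|_{C^r})$ in total variation.

### 2.3 Transferring the Prior to the Choice-Specific Values

The utility can be recovered from $Q=(Q_a)$ by the formula

$$u=Q-\Phi(Q),\qquad\Phi(Q)(s,a)=\beta\int\max_bQ_b(s')\,p(s'|s,a)\,ds'.$$

Inversions of this kind are familiar from Hotz and Miller (1993). The operator $\Phi$ is smoothing, so it should have little effect on a Gaussian law, as in Ramer (1974). I need a version of this idea with bounded density ratios and without differentiability of $\Phi$.

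**Lemma 2.1:** *If $u$ has a Gaussian prior, there are Gaussian priors $\gamma^-,\gamma^+$ and constants $c,C>0$ such that, as measures on $C(S\times A)$,*

$$c\,\gamma^-\le\operatorname{law}(Q)\le C\,\gamma^+.$$

**Proof:** Enumerate the pairs $(k,a)$ as $j=1,2,\dots$ in order of $|k|$, and let $f_j$ be the corresponding basis functions. By (2.5), $\Phi(Q)=\sum_jL_j(Q)f_j$, where $L_j(0)=0$ and the Lipschitz constants $b_j$ of $L_j$ decay faster than any power of $j$.

For large $J$, the partial sums $\Phi_J$ are contractions with a common modulus. Thus $I-\Phi_J$ and its inverse are Lipschitz uniformly in $J$, and $Q^J=(I-\Phi_J)^{-1}u$ converges uniformly to $Q$.

Write $u=\bar u+\sum\sigma_jx_jf_j$ and $Q^J=\bar u+\sum\sigma_jy_jf_j$. For $j>J$ we have $y_j=x_j$. For $j\le J$ we have $y_j=x_j+z_j$, where $z_j=L_j(Q^J)/\sigma_j$. Condition on $(x_j)_{j>J}$, and suppose that $\sum_{j>J}\sigma_jx_j^2\le1$. This event has probability tending to one.

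The map $x\mapsto y$ is a bi-Lipschitz bijection of $R^J$. As a function of either $x$ or $y$, $z_j$ has Lipschitz constant $O(b_j/\sigma_j)$. By Hadamard's inequality, the Jacobian determinants of the map and of its inverse are at most $\prod_j(1+Cb_j/\sigma_j)<\infty$ in absolute value. The conditional density of $y$ is therefore within constant factors of $(2\pi)^{-J/2}\exp(-\frac12\sum x_j^2)$. Here and below, sums involving $x$ or $y$ run over indices at most $J$.

By the Cauchy–Schwarz inequality there is a rapidly decreasing sequence $B_j$, independent of $J$, such that

$$z_j^2\le B_j\Big(1+\sum\sigma_ix_i^2\Big),\qquad z_j^2\le B_j\Big(1+\sum\sigma_iy_i^2\Big).\tag{2.6}$$

Since $x_j^2\le(1+\sigma_j)y_j^2+(1+1/\sigma_j)z_j^2$, the second bound gives

$$\sum x_j^2\le\sum(1+C\sigma_j)y_j^2+C.\tag{2.7}$$

In the other direction, for $0<\eta_j<1$,

$$(1-\eta_j)y_j^2\le(1-\eta_j/2)x_j^2+3(1-\eta_j)z_j^2/\eta_j.$$

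Let $c_0=\min(1,1/(2\max_j\sigma_j))$. Take $\eta_j=\sigma_j$ beyond a large fixed index, and take the finitely many remaining $\eta_j$ close to $1$. We can arrange that $\eta_j\ge c_0\sigma_j$ and $3\sum_{j\ge1}(1-\eta_j)B_j/\eta_j\le c_0/2$. The first bound in (2.6) then gives

$$\sum(1-\eta_j)y_j^2\le\sum x_j^2+C.\tag{2.8}$$

By (2.7) and (2.8), the density of $y$ lies between constant multiples of two product normal densities, with variances $(1+C\sigma_j)^{-1}$ and $(1-\eta_j)^{-1}$. The constants do not depend on $J$, because $\sum\sigma_j$ and $\sum\eta_j$ converge. These variances define $\gamma^-$ and $\gamma^+$. Integrate a bounded continuous nonnegative function and let $J\to\infty$. ∎

The error $\|V-V_N\|$ is a function of $u$, and hence of $Q$. **By Lemma 2.1, I may assume in the proofs of Theorems 3.1, 4.1 and 5.1 that $Q$ itself has a Gaussian prior.**

## 3. Average-Case Upper Bounds

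### 3.1 Averaging over the Decision Boundaries

For a finite signed measure $\nu$ on $S$, write $\nu(f)=\int f\,d\nu$ and $\hat\nu(\xi)=\nu(e^{i\xi\cdot s})$. Define

$$\|\nu\|_*^2=\int_{R^d}|\hat\nu(\xi)|^2(1+|\xi|)^{-d-3}\,d\xi .$$

This norm is dual to the Sobolev norm of order $(d+3)/2$. Functions in $C^{d+2}(S)$ have compactly supported extensions of comparable norm, so

$$|\nu(f)|\lesssim\|f\|_{C^{d+2}}\|\nu\|_*.\tag{3.1}$$

The next lemma shows that a maximum of smooth functions obeys the same bound on average.

**Lemma 3.1:** *If $Q$ has a Gaussian prior, then for every $\varphi\in C^{d+2}(S)$ and every $\nu$,*

$$E\,|\nu(\varphi\max_aQ_a)|^2\lesssim\|\varphi\|_{C^{d+2}}^2\|\nu\|_*^2.$$

**Proof:** Put $l=d+2$ and assume $\|\varphi\|_{C^l}=1$. First fix functions $g_a$ with $\|g_a\|_{C^l}\le1$. I claim that

$$\int_{|\theta_a|,|c_a|\le1}\Big|\nu\Big(\varphi\max_a\,(g_a+\theta_a\cdot s+c_a)\Big)\Big|^2d\theta\,dc\lesssim\|\nu\|_*^2.\tag{3.2}$$

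Let $M(y)=\chi(y)\max_ay_a$ on $R^A$, where the smooth compactly supported cutoff $\chi$ equals one on all arguments occurring in (3.2). For $|z|\le1$, the second difference $M(y+z)-2M(y)+M(y-z)$ is $O(|z|)$ within distance $|z|$ of the hyperplanes $y_a=y_b$, and $O(|z|^2)$ elsewhere. Its squared $L^2$ norm is therefore $O(|z|^3)$. Apply Plancherel's theorem with $z$ of length $1/\Lambda$ along each axis. This gives

$$\int_{\Lambda\le|\lambda|\le2\Lambda}|\hat M(\lambda)|^2d\lambda\lesssim\Lambda^{-3},\qquad\Lambda\ge1.\tag{3.3}$$

Replace the maximum in (3.2) by $M$ and extend the integral over $c$ to $R^A$. By Plancherel's theorem the result is a constant times

$$\int|\hat M(\lambda)|^2\int_{|\theta_a|\le1}\Big|\widehat{\psi_\lambda\nu}\Big(\sum_a\lambda_a\theta_a\Big)\Big|^2d\theta\,d\lambda,\qquad\psi_\lambda=\varphi\,e^{i\sum_a\lambda_ag_a}.$$

The region $|\lambda|\le1$ contributes $O(\|\nu\|_*^2)$ by (3.1). For $\Lambda\le|\lambda|\le2\Lambda$, change variables in the $\theta_a$ for which $|\lambda_a|$ is largest. The inner integral is then at most a constant times

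$$\Lambda^{-d}\int_{|\xi|\le C\Lambda}|\widehat{\psi_\lambda\nu}(\xi)|^2d\xi\lesssim\Lambda^{-d}\int|\hat\nu(\xi)|^2(1+|\xi|/\Lambda)^{-2l}d\xi.$$

To obtain this inequality, note that derivatives of $\psi_\lambda$ of order $j\le l$ are $O(\Lambda^j)$. Multiplication by $\psi_\lambda$ is thus uniformly bounded for the norm $\sum_{|\alpha|\le l}\Lambda^{-|\alpha|}\|\partial^\alpha f\|_{L^2}$, and hence for its dual norm.

Now use (3.3) and sum over $\Lambda=1,2,4,\dots$. Since $2l>d+3$,

$$\sum_\Lambda\Lambda^{-d-3}(1+|\xi|/\Lambda)^{-2l}\lesssim(1+|\xi|)^{-d-3}.$$

This proves (3.2).

By homogeneity, for arbitrary $g$ and $R\ge1$ the integral over $|\theta_a|,|c_a|\le R$ is at most a fixed polynomial in $R+\max_a\|g_a\|_{C^l}$ times $\|\nu\|_*^2$. Take $(\theta,c)$ to be the affine parts of $Q$ and $g$ to be the remainder. The density of $(\theta,c)$ has Gaussian decay and $\|g\|_{C^l}$ has all moments, so summing over $R=1,2,\dots$ proves the lemma. ∎

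**Theorem 3.1:** *Consider a smooth discrete decision process whose utility has a Gaussian prior. For every weighted grid $\mu$,*

$$\big(E\|V-V_N\|^2\big)^{1/2}\lesssim\|\nu\|_*,$$

*where $\nu$ is $\mu$ minus Lebesgue measure on $S$.*

**Proof:** Write $p$ for $p(\cdot|s,a)$. Formula (2.2) gives

$$e_a(s)=\nu(Vp)-\nu(p)\sum_iV(s_i)p_N(s_i|s,a).$$

By (2.5) and (3.1), $\|e_a\|\le\sum_k|\nu(Vp_{k,a})|+C\|V\|\,\|\nu\|_*$. Apply Lemma 3.1 to each term of the sum, and then use Minkowski's inequality and (2.3). ∎

### 3.2 Quadrature, Low Discrepancy and Random Grids

**Lemma 3.2:** *Suppose that $\mu$ gives weight $O(\Lambda^{-d})$ to every ball of radius $1/\Lambda$. Then the frequencies $|\xi|\ge\Lambda$ contribute $O(\Lambda^{-d-3})$ to $\|\nu\|_*^2$.*

**Proof:** For $\Lambda'\ge\Lambda$, convolve $\mu$ with the uniform density on the ball of radius $1/\Lambda'$. The result is a probability density bounded by $C(\Lambda'/\Lambda)^d$. The Fourier transform of that uniform density is at least $\cos1$ on $|\xi|\le\Lambda'$. Hence $\int_{|\xi|\le\Lambda'}|\hat\mu|^2\lesssim(\Lambda'/\Lambda)^d$. Lebesgue measure on $S$ satisfies the same bound. Sum over dyadic shells. ∎

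**Theorem 3.2:** *In the setting of Theorem 3.1, the root mean square error is*

1. *$O(N^{-\kappa})$ for the product Gauss–Legendre grid with $N=n^d$ points;*
2. *$O(D^{\min(1,\kappa)})$ for an equally weighted grid with star discrepancy $D$;*
3. *$\Theta(N^{-1/2})$ for $N$ independent uniform points, averaging over the points as well.*

**Proof:** (1) The rule has positive weights and is exact for polynomials of degree less than $2n$. Put $\Lambda=n/(e\sqrt d)$. Taylor's theorem gives

$$|\hat\nu(\xi)|\le2\frac{(\sqrt d\,|\xi|)^{2n}}{(2n)!}\le2\cdot4^{-n},\qquad|\xi|\le\Lambda.\tag{3.4}$$

Choose a Schwartz function $\psi\ge0$ with $\psi(0)>0$ and with $\hat\psi$ supported in the unit ball. By (3.4), the $\mu$-integral of $\psi(\Lambda(s-x))$ is $O(\Lambda^{-d}+4^{-n})$, uniformly in $x$. So Lemma 3.2 applies. Together with (3.4) it gives $\|\nu\|_*^2\lesssim n^{-d-3}=N^{-2\kappa}$.

(2) The Hardy–Krause variation of a smooth function is at most a constant times its Sobolev norm of order $d$. The Koksma–Hlawka inequality and duality therefore give $\int|\hat\nu|^2(1+|\xi|)^{-2d}d\xi\lesssim D^2$. This settles $d\le3$.

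For $d>3$ put $\Lambda=D^{-1/d}$. Frequencies below $\Lambda$ contribute $O(\Lambda^{d-3}D^2)=O(D^{2\kappa})$ to $\|\nu\|_*^2$. Balls of radius $1/\Lambda$ have weight $O(D)$, so Lemma 3.2 gives the same bound for the remaining frequencies.

(3) The upper bound follows from $E|\hat\nu(\xi)|^2\le1/N$. For the lower bound, Lemma 2.1 shows that almost surely $V$ is nonconstant and a unique action $b$ is optimal at the state $0$. Since all $e_a(0)$ tend to zero, eventually $\Gamma_N(V)(0)-V(0)=\beta e_b(0)$. Given $u$, the variable $\sqrt N\,e_b(0)$ has a nondegenerate normal limit. Apply (2.3) and Fatou's lemma. ∎

**Corollary 3.1:** *For almost every $u$, the error of the product Gauss–Legendre grid is $O(N^{-\kappa}\log N)$ along $n=2,4,8,\dots$, and $O(N^{-1/2-1/d}\log N)$ along all $n$.*

**Proof:** Use Chebyshev's inequality and the Borel–Cantelli lemma. The relevant series are $\sum j^{-2}$ and $\sum1/(n\log^2n)$. ∎

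## 4. A Lower Bound for All Grids

In this section the probabilities $p_N$ need not have the form (2.2).

**Theorem 4.1:** *Consider a smooth discrete decision process whose utility has a Gaussian prior. There is a $c>0$ such that every embedded MDP (2.1) whose $N$ points and transition probabilities are chosen independently of $u$ satisfies*

$$\big(E\|V-V_N\|^2\big)^{1/2}\ge cN^{-\kappa}.$$

**Proof:** By conditioning, it suffices to treat deterministic choices. Let $\mu=p_N(\cdot|0,1)$, write $p(s)=p(s|0,1)$, and set $\nu=\mu-p(s)\,ds$.

*Step 1: reduction to one integral.* Let $s_*$ be the center of $S$, and let $g_0(s)=-(4/d)|s-s_*|^2$, so that $g_0(0)=-1$. Suppose that $Q$ is uniformly within $1/10$ of $(0,g_0,-1,\dots,-1)$.

Then $V=\max(Q_1,Q_2)$ and $|V|\le1/10$, so every $|e_a|$ is at most $1/5$. At the state $0$, action 1 leads by at least $4/5$. Hence $\Gamma_N(V)(0)-V(0)=\beta\nu(V)$, and (2.3) gives $\|V-V_N\|\gtrsim|\nu(V)|$.

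Condition on everything except the affine part of $Q_2$, and write

$$Q_2-Q_1=h_\theta+c,\qquad h_\theta(s)=g(s)+\theta\cdot(s-s_*).$$

Here $(\theta,c)$ is a nondegenerate Gaussian vector. Put $\epsilon_0=1/(50\sqrt d)$, and let $\epsilon$ be much smaller. After shifting $(\theta,c)$ by a constant vector, there is positive probability that $\|g-g_0\|_{C^2}$, $\|Q_1\|$ and all $\|Q_a+1\|$ for $a\ge3$ are at most $\epsilon$. On this event the preceding paragraph applies whenever $|\theta|,|c|\le\epsilon_0$.

It therefore suffices to prove, uniformly on this event, that

$$\int_{|\theta|,|c|\le\epsilon_0}F(\theta,c)^2\,d\theta\,dc\gtrsim N^{-1-3/d},\qquad F(\theta,c)=\nu(Q_1)+\nu\big((h_\theta+c)_+\big).\tag{4.1}$$

*Step 2: passing to frequencies.* Take smooth even cutoffs $\chi$ on $R$ and $\omega$ on $R^d$. Let both be supported in the open ball of radius $\epsilon_0$ and equal one on the ball of radius $\epsilon_0/2$. The distribution $\partial_c^2F$ is the image of $\nu$ under $-h_\theta$. Hence

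$$H(\theta,\tau):=\nu\big(\chi(h_\theta)e^{i\tau h_\theta}\big)=\int F(\theta,c)\,\partial_c^2\big(\chi(c)e^{-i\tau c}\big)\,dc.$$

For $\Lambda\ge1$, Plancherel's theorem gives

$$\int_\Lambda^{2\Lambda}|H(\theta,\tau)|^2d\tau\lesssim\Lambda^4\int_{|c|\le\epsilon_0}F(\theta,c)^2dc.\tag{4.2}$$

*Step 3: detecting the gaps in the grid.* Define

$$f(y)=\Big(\frac\tau{2\pi}\Big)^d\int\omega(\theta)e^{-i\tau h_\theta(y)}H(\theta,\tau)\,d\theta=\int K(s,y)\,d\nu(s),$$

where

$$K(s,y)=e^{i\tau(g(s)-g(y))}\Big(\frac\tau{2\pi}\Big)^d\int\omega(\theta)\chi(h_\theta(s))e^{i\tau\theta\cdot(s-y)}d\theta.$$

Plancherel's theorem and integration by parts in $\theta$ give, respectively,

$$\int_S|f|^2\lesssim\tau^d\int_{|\theta|\le\epsilon_0}|H|^2d\theta,\qquad|K(s,y)|\lesssim\frac{\tau^d}{(1+\tau|s-y|)^{d+1}}.\tag{4.3}$$

If $\epsilon$ is small, there is a fixed small ball $B$ about $s_*$ on which $|\nabla g|\le\epsilon_0/4$ and $|h_\theta|\le\epsilon_0/4$ for all $|\theta|\le\epsilon_0$. Substitute $s=y+z/\tau$. Dominated convergence and Fourier inversion show that, as $\tau\to\infty$,

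$$\int_SK(s,y)p(s)\,ds\to\omega(-\nabla g(y))\,p(y)=p(y).$$

The convergence is uniform in $y\in B$ and in $g$, because $\|g\|_{C^2}$ is bounded.

Let $B'$ consist of the points of $B$ at distance at least $c_1N^{-1/d}$ from the grid. For small fixed $c_1$, it has at least half the volume of $B$. By (4.3),

$$\int_{B'}\int|K(s,y)|\,d\mu(s)\,dy\lesssim N^{1/d}/\tau.$$

Take $\Lambda=C_1N^{1/d}$ with $C_1$ large. Since $p$ is bounded below, $\int_{B'}|f|\gtrsim1$ for every $\tau\ge\Lambda$. The first part of (4.3) now gives $\int_{|\theta|\le\epsilon_0}|H|^2d\theta\gtrsim\tau^{-d}$. By (4.2), the integral in (4.1) is at least a constant times $\Lambda^{-d-3}$. ∎

Theorems 3.2 and 4.1 establish (1.2).

## 5. A Lower Bound for Individual Problems

**Definition 5.1:** *A sequence of weighted grids is evenly spread if there are integers $m=N^{1/d-o(1)}$ such that, when $S$ is partitioned into $m^d$ congruent cubes, each cube has weight $(1+o(1))m^{-d}$, uniformly over the cubes.*

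Uniform grids are evenly spread, and so are equally weighted grids with discrepancy $N^{-1+o(1)}$. Product Gauss–Legendre grids are evenly spread with $m=\lfloor n/\log n\rfloor$. Indeed, (3.4) and Esseen's smoothing inequality show that the one-dimensional rule measures every interval with error $O(1/n)$.

**Theorem 5.1:** *Let $d\ge4$, and consider a smooth discrete decision process whose utility has a Gaussian prior. Fix an evenly spread sequence of grids, and define $p_N$ by (2.2). For every $\vartheta>\kappa+6/(d(3d+2))$,*

$$\Pr\big\{\text{no action is optimal at every state, and }\|V-V_N\|\le N^{-\vartheta}\big\}\to0.$$

**Corollary 5.1:** *Let $d\ge4$, and fix any sequence of low discrepancy grids. For almost every $u$ for which no action is optimal at every state, $\|V-V_N\|$ is not $O((\log N)^d/N)$.*

The corollary follows by taking $\vartheta<1$ and passing to a subsequence along which the probabilities are summable. The condition on $u$ has positive probability by Lemma 2.1.

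The proof of the theorem compares several nearly identical problems. A linear combination of their errors is a signed count of the grid points in a thin band around a decision boundary. I show that this count satisfies a central limit theorem, so the errors cannot all be small.

### 5.1 Two Tools

**Lemma 5.1:** *Let $K\ge4$ and $R\ge2$, and let $0<x_1<\dots<x_K$ satisfy $x_{j+1}\ge Rx_j$. There are coefficients $c_j$, with $\sum c_j=0$ and $|c_j|\lesssim1/x_2$, such that $\eta(y)=\sum_jc_j(y-x_j)_+$ is supported in $[x_1,x_K]$ and satisfies*

$$-C/R\le\eta\le C,\qquad\int|\eta|\lesssim x_3,\qquad\int\eta^2\gtrsim x_3,\qquad\int\eta(y)y^i\,dy=0\quad(0\le i\le K-4).$$

*The constants depend only on $K$.*

**Proof:** Take $c_j$ proportional to $1/\prod_{l\ne j}(x_j-x_l)$, with $c_1=1/(x_2-x_1)$. These are divided-difference weights, so $\sum c_jx_j^i=0$ for $i\le K-2$. This gives the support, the vanishing moments, and the identity $\eta(y)=\sum c_j(x_j-y)_+$.

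For $j\ge2$ we have $|c_j|\asymp x_3\cdots x_j/x_j^{j-1}$, where an empty product is one. For $j\ge4$ this is at most $x_3/x_j^2$. Hence on $[x_3,\infty)$ we have $|\eta|\lesssim1/R$ and $\int|\eta|\lesssim x_3$. Finally, $\eta(x_1)=0$, $\eta(x_2)=1$, and $\eta$ is linear between consecutive knots. The remaining assertions follow. ∎

I also use normal approximation under local dependence (Ross, 2011, section 3). Suppose that centered variables $X_J$ are indexed by a finite graph of degree at most $D$, and that disjoint families with no edge between them are independent. Let $\sigma^2$ be the variance of their sum. Then the Wasserstein distance from $\sigma^{-1}\sum X_J$ to a standard normal variable is at most

$$C_D\Big[\sigma^{-3}\sum E|X_J|^3+\sigma^{-2}\Big(\sum EX_J^4\Big)^{1/2}\Big].\tag{5.1}$$

### 5.2 Reduction to a Signed Count

Almost surely a unique action $b$ is optimal at the state $0$. The grids converge weakly to Lebesgue measure, so $e_a(0)\to0$ for every $a$. By (2.3), eventually $\|V-V_N\|\ge(\beta/2)|e_b(0)|$.

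Fix $b$, and put $M=\max_{a\ne b}Q_a$ and $g=Q_b-M$. Let $\mathcal O$ be the event that $g$ takes both strictly positive and strictly negative values. Put

$$v_i=p_N(s_i|0,b)\asymp w_i,\qquad\nu=\sum_iv_i\delta_{s_i}-p(s|0,b)\,ds.$$

Since $A$ is finite, it suffices to show that

$$\pi_N:=\Pr\{\mathcal O,\ |\nu(V)|\le N^{-\vartheta}\}\to0.\tag{5.2}$$

Because the grids are evenly spread, a box of any orientation whose sides are all at least $c/m$ has $v$-weight at most a constant times its volume.

Fix a small $\delta>0$, and define

$$\gamma=\frac{3d+6}{3d+2}+\delta,\quad\tau=m^{-\gamma},\quad\rho=\lceil m^\delta\rceil^{-1},\quad\epsilon=\rho^{r+1},\quad t=\epsilon\tau m^{-\delta}.$$

Choose $\delta$ so small that $\gamma<3/2$, that $\epsilon\ge m^{-1/2}$ and $t\ge m^{-2}$ for large $m$, and that

$$\frac12+\frac3{2d}\big(\gamma+(r+2)\delta\big)<\vartheta.\tag{5.3}$$

Fix an integer $K\geq4$ with $\delta(K-2)\ge2d+5$, and any integer $T>K$. Set

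$$R=Nm^{-d}\log^3N,\qquad t_l=tR^{\,l-T}\quad(1\le l\le T).$$

Then $R\to\infty$ and $R=m^{o(1)}$, so $tm^{-o(1)}\le t_l\le t$.

Partition $S$ into cubes $J$ of side $\rho$. Let $\chi_J$ be translated and rescaled copies of one smooth function with values in $[0,1]$, equal to one on $J$ and supported in the concentric cube of side $3\rho$. Let $q_J(s)$ be cubic polynomials whose monomial coefficients are independent standard normal variables, independent also of $Q$. Define

$$Z=\epsilon\sum_J\chi_Jq_J,\qquad h=g+Z.$$

At every point, the variance of $Z$ is of order $\epsilon^2$. Moreover $E\|Z\|_{C^r}\lesssim\rho\sqrt{\log(1/\rho)}\to0$.

Let $Q^{(l)}$ be obtained from $Q$ by adding $Z-t_l$ to $Q_b$. The corresponding value of $\nu(V)$ is

$$F_l=\nu(M)+\nu\big((h-t_l)_+\big).$$

By section 2.2, the law of $Q^{(l)}$ tends to that of $Q$ in total variation. The set defining $\mathcal O$ is open, and $Q^{(l)}\to Q$ uniformly in probability. Together these facts imply that the events $Q\in\mathcal O$ and $Q^{(l)}\in\mathcal O$ differ with probability $o(1)$. Therefore

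$$T\pi_N=E\big[1_{\mathcal O}\cdot\#\{l:|F_l|\le N^{-\vartheta}\}\big]+o(1).\tag{5.4}$$

I will show that for each fixed choice $l_1<\dots<l_K$,

$$\Pr\{\mathcal O,\ \max_j|F_{l_j}|\le N^{-\vartheta}\}\to0.\tag{5.5}$$

Then (5.4) gives $\limsup\pi_N\le K/T$. Since $T$ is arbitrary, (5.2) follows.

Apply Lemma 5.1 with $x_j=t_{l_j}$. We obtain

$$\sum_jc_jF_{l_j}=G-G',\qquad G=\sum_iv_i\,\eta(h(s_i)),\qquad G'=\int\eta(h(s))\,p(s|0,b)\,ds.\tag{5.6}$$

Let $G_J$ be the part of $G$ coming from grid points in $J$, and put $\zeta^2=x_3/N$. Write $E_Z$ for expectation conditional on $Q$.

### 5.3 Moments of the Signed Count

Two elementary estimates are used repeatedly.

*Cancellation.* Let $y_1,\dots,y_k\in S$, with $k\le4$. Let $f$ be a product of at most three functions of the form $e\cdot(s-s')$, with $|e|=1$ and $s'\in S$. The empty product is allowed. If $f$ vanishes at $y_2,\dots,y_k$ and $|f(y_1)|\ge\tau$, then

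$$\Big|E_Z\prod_{i}\eta(h(y_i))\Big|\lesssim\Big(\frac t{\epsilon\tau}\Big)^{K-2}\le m^{-2d-5}.\tag{5.7}$$

To see this, take the cube $J$ containing $y_1$, and condition on everything except the component of $q_J$ in the direction of $f$. This fixes $h(y_2),\dots,h(y_k)$. It leaves $h(y_1)$ normal with standard deviation at least $c\epsilon\tau$. Expand its density in a Taylor series on $[0,t]$, and use the vanishing moments of $\eta$.

Since $\zeta^4\ge m^{-2d-4-o(1)}$, terms covered by (5.7) are negligible in all the moment calculations below. These terms include all means, and all pairs of points more than $\tau$ apart.

*Small probabilities.* Integrating over the affine part of $Q_b$ gives

$$E|\eta(h(y))|\lesssim x_3.\tag{5.8}$$

The same integration bounds the probability that $|h|\le t$ at one point, at two points a distance $L$ apart, and at the vertices of a triangle of area $\Delta$. The three bounds are, respectively,

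$$Ct,\qquad Ct^2/L,\qquad Ct^3/\Delta.\tag{5.9}$$

**Lemma 5.2:** *For some $c>0$,*

$$E(G')^2\lesssim\zeta^2m^{-c},\qquad\sum_JEG_J^2\le\zeta^2m^{o(1)}.$$

*Moreover, $\Pr\{\mathcal O,\ \operatorname{Var}_Z(G)<\zeta^2/\log N\}\to0$.*

**Proof:** Only pairs at distance at most $\tau$ matter. By (5.8), they contribute $O(x_3\tau^d)$ to the first quantity and $O(x_3m^{-d})$ to the second. This proves the two moment bounds.

Since $\eta\ge-C/R$, we have $\eta(y)\eta(y')\ge-(C/R)(|\eta(y)|+|\eta(y')|)$. Therefore

$$\operatorname{Var}_Z(G)\ge\sum_iv_i^2E_Z\eta(h(s_i))^2-Y-O(m^{-2d-5}),$$

where $Y\ge0$ and $EY\lesssim x_3m^{-d}/R=\zeta^2/\log^3N$.

Let $I=\{i:|g(s_i)|\le\epsilon\}$. For $i\in I$, the conditional density of $h(s_i)$ is at least $c/\epsilon$ on $[0,t]$. Hence $E_Z\eta(h(s_i))^2\gtrsim x_3/\epsilon$.

On $\mathcal O$, the Lipschitz function $g$ is positive on some closed ball and negative on a translate of that ball. Integrating along the parallel segments joining the two balls shows that $\{|g|\le\epsilon/2\}$ has volume at least $c(Q)\epsilon$ for large $N$, where $c(Q)>0$. Every cube of side $1/m$ that meets this set lies in $\{|g|\le\epsilon\}$, because $1/m=o(\epsilon)$. Thus $\sum_{i\in I}v_i\gtrsim c(Q)\epsilon$.

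By the Cauchy–Schwarz inequality,

$$\sum_iv_i^2E_Z\eta(h(s_i))^2\gtrsim c(Q)^2\,\frac{x_3\,\epsilon}{|I|}.$$

Finally, $E|I|\lesssim\epsilon N$. Markov's inequality for $|I|$ and for $Y$ completes the proof. ∎

**Lemma 5.3:** *For some $c>0$, $\sum_JEG_J^4\lesssim\zeta^4m^{-c}$.*

**Proof:** Expand the fourth powers. By (5.7), it suffices to consider quadruples of grid points in a common cube $J$ that satisfy, in every ordering,

$$\begin{aligned}\operatorname{dist}(y_1,\operatorname{aff}(y_2,y_3,y_4))&\le\tau,\\ \operatorname{dist}(y_1,\operatorname{aff}(y_2,y_3))\,|y_1-y_4|&\le\tau,\\ |y_1-y_2|\,|y_1-y_3|\,|y_1-y_4|&\le\tau.\end{aligned}\tag{5.10}$$

Here aff denotes the affine hull, and points may be repeated. Each quadruple contributes at most a constant times the product of its weights and the probability that $|h|\le t$ at all four points.

Let $\ell$ be the largest of the four nearest-neighbor distances. Order the points so that $y_2$ is a nearest neighbor of $y_1$ and $|y_1-y_2|=\ell$. Then $|y_3-y_4|\le3\ell$. Indeed, either these two points are within $\ell$ of each other, or both are within $\ell$ of $\{y_1,y_2\}$. The distances $L=|y_1-y_3|$ and $|y_1-y_4|$ are both at least $\ell$, so they agree within a factor of $4$.

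*Case 1: $\ell\le1/m$.* Given $y_1$ and $y_3$, the choices of $y_2$ and $y_4$ have total weight $O(m^{-2d})$. Use the first bound in (5.9) when $L\le1/m$, and the second when $1/m<L\le\sqrt d\,\rho$. The contribution is at most a constant times

$$m^{-2d}\big(tm^{-d}+t^2\rho^{d-1}\big)\le t^2m^{-2d}\big(m^{2-d}+\rho^{d-1}\big).$$

*Case 2: $\ell>1/m$.* Restrict $\ell$ to a dyadic range. The third condition in (5.10) gives

$$\ell\le\tau^{1/3},\qquad L\le L_*:=2(\tau/\ell)^{1/2},\qquad\ell L_*\lesssim\tau^{2/3}.$$

By the second condition, the triangles $y_1y_2y_3$ and $y_1y_2y_4$ have area $O(\tau)$. So $y_3$ and $y_4$ lie within distance $\omega=C\tau/\ell$ of the line through $y_1$ and $y_2$. Note that $\omega\gtrsim\tau^{2/3}\ge1/m$.

Given the first three points, $y_4$ is within $3\ell$ of $y_3$ and within $\omega$ of the line. By the first condition, it is also within $\tau\le1/m$ of a two-dimensional plane containing the line and $y_3$. Its possible values therefore have total weight at most a constant times

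$$\ell\,\omega\,m^{2-d}\asymp\tau m^{2-d}.$$

Next sum the probability bounds over $y_3$. For points within $1/m$ of the line, use the bound $Ct^2/L$. Summing over dyadic ranges of $L$ gives $O(t^2m^{1-d}\log m)$.

Points at distance about $z\in[1/m,\omega]$ from the line have weight $O(L_*z^{d-1})$, and for them I use the bound $Ct^3/(\ell z)$. Since $t/\ell\lesssim\omega$, summing over dyadic $z$ gives $O(t^2L_*\omega^{d-1})$.

Finally, the choices of $y_2$ have weight $O(\ell^d)$. This range of $\ell$ thus contributes at most a constant times

$$t^2\tau m^{2-d}\big(\ell^dm^{1-d}\log m+\ell L_*\tau^{d-1}\big)\lesssim t^2m^{-2d}\big(m^{3-\gamma(d+3)/3}\log m+m^{d+2-\gamma(d+2/3)}\big).$$

Both exponents in the last bracket are negative, because for $d\ge4$,

$$\gamma>\frac{3d+6}{3d+2}\ge\frac9{d+3}.$$

There are $O(\log m)$ ranges of $\ell$, and $t^2m^{-2d}=\zeta^4m^{o(1)}$. The lemma follows. ∎

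### 5.4 Proof of Theorem 5.1

Given $Q$, the variable $G_J$ depends only on the polynomials attached to cubes near $J$. The $G_J$ therefore have a dependency graph of bounded degree. Lemmas 5.2 and 5.3 and the Cauchy–Schwarz inequality give $\sum_JE|G_J|^3\lesssim\zeta^3m^{-c}$ for some $c>0$.

By Markov's inequality, the third and fourth moment bounds also hold for $E_Z$, with a smaller $c$, with probability tending to one. Centering changes them only by constant factors.

Now apply (5.1) and the variance bound of Lemma 5.2. On $\mathcal O$, outside an event of vanishing probability, $G$ is conditionally asymptotically normal with standard deviation at least $\zeta/\sqrt{\log N}$. Consequently

$$\Pr\{\mathcal O,\ |G|\le2\zeta/\log N\}\to0.$$

Lemma 5.2 also gives $|G'|\le\zeta/\log N$ with probability tending to one. By (5.6) and the bound $|c_j|\lesssim1/x_2$, on $\mathcal O$ and outside an event of vanishing probability,

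$$\max_j|F_{l_j}|\gtrsim\frac{x_2\,\zeta}{\log N}=t^{3/2}N^{-1/2-o(1)}.$$

By (5.3), this exceeds $N^{-\vartheta}$ for large $N$. This proves (5.5), and hence the theorem. ∎

## 6. Conclusion

For smooth positive transition densities and Gaussian priors on utility, the best root mean square rate of an embedded MDP chosen independently of the utility is exactly $N^{-1/2-3/(2d)}$. Product quadrature grids attain this rate and random grids do not. Low discrepancy grids attain it up to logarithms when $d\ge3$.

The results also show how the choice of test problems can affect the ranking. Following a suggestion of Judd, Rust (1997b) builds multidimensional tests by adding independent copies of a one-dimensional problem. Consider the smooth version of this construction, in which $V(s)=\sum_iv(s_i)$.

On a product grid the embedded MDP also separates, so its error is exactly $d\|v-v_n\|$. Theorems 3.2 and 4.1, applied in dimension one, show that its root mean square is of order $n^{-2}=N^{-2/d}$. On the other hand, $v$ is Lipschitz, and each mixed derivative entering the Hardy–Krause variation of $Vp$ differentiates $v$ at most once. That variation is therefore finite, and low discrepancy grids do achieve $(\log N)^d/N$. For $d\ge4$, separable problems are thus atypically hard for product grids and atypically easy for low discrepancy grids.

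The results have several limits. They concern rates for fixed $d$, and I have not bounded the growth of the constants with $d$. They do not cover discontinuous transition densities such as those in Rust's experiments, grids adapted to the realized utility, or models in which taste shocks smooth the maximum. Finally, for evenly spread grids there remains a gap of $6/(d(3d+2))$ between the exponent attained in Corollary 3.1 and the exponents excluded by Theorem 5.1. I conjecture that Theorem 5.1 holds for every $\vartheta>\kappa$.

## 7. References

Bach, F. (2017) "Breaking the Curse of Dimensionality with Convex Neural Networks" *Journal of Machine Learning Research* **18**.

Beck, J. and W.W.L. Chen (1987) *Irregularities of Distribution* Cambridge University Press.

Beck, J. and W.W.L. Chen (1993) "Irregularities of Point Distribution Relative to Half-Planes I" *Mathematika* **40** 102–126.

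Bourgain, J. and J. Lindenstrauss (1988) "Distribution of Points on Spheres and Approximation by Zonotopes" *Israel Journal of Mathematics* **64** 25–31.

Bourgain, J., Lindenstrauss, J. and V. Milman (1989) "Approximation of Zonoids by Zonotopes" *Acta Mathematica* **162** 73–141.

Brandolini, L., Choirat, C., Colzani, L., Gigante, G., Seri, R. and G. Travaglini (2014) "Quadrature Rules and Distribution of Points on Manifolds" *Annali della Scuola Normale Superiore di Pisa* **13** 889–923.

Bray, R.L. (2022) "A Comment on 'Using Randomization to Break the Curse of Dimensionality'" *Econometrica* **90** 1915–1929.

Chow, C.S. and J.N. Tsitsiklis (1989) "The Complexity of Dynamic Programming" *Journal of Complexity* **5** 466–488.

Hotz, V.J. and R.A. Miller (1993) "Conditional Choice Probabilities and the Estimation of Dynamic Models" *Review of Economic Studies* **60** 497–529.

Kendall, D.G. (1948) "On the Number of Lattice Points Inside a Random Oval" *Quarterly Journal of Mathematics* **19** 1–26.

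Kristensen, D., Mogensen, P.K., Moon, J.M. and B. Schjerning (2021) "Solving Dynamic Discrete Choice Models Using Smoothing and Sieve Methods" *Journal of Econometrics* **223** 328–360.

Owen, A.B. (2005) "Multidimensional Variation for Quasi-Monte Carlo" in J. Fan and G. Li (eds.) *Contemporary Multivariate Analysis and Design of Experiments* World Scientific.

Ramer, R. (1974) "On Nonlinear Transformations of Gaussian Measures" *Journal of Functional Analysis* **15** 166–187.

Ross, N. (2011) "Fundamentals of Stein's Method" *Probability Surveys* **8** 210–293.

Rust, J. (1997a) "Using Randomization to Break the Curse of Dimensionality" *Econometrica* **65** 487–516.

Rust, J. (1997b) "A Comparison of Policy Iteration Methods for Solving Continuous-State, Infinite-Horizon Markovian Decision Problems Using Random, Quasi-random, and Deterministic Discretizations" manuscript, Yale University.

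Santos, M.S. and J. Vigo-Aguiar (1998) "Analysis of a Numerical Dynamic Programming Algorithm Applied to Economic Models" *Econometrica* **66** 409–426.

Tauchen, G. and R. Hussey (1991) "Quadrature-Based Methods for Obtaining Approximate Solutions to Nonlinear Asset Pricing Models" *Econometrica* **59** 371–396.
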